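# ONE ENVELOPE IS ENOUGH: A SHORT PROOF OF THE POISSON LIMIT FOR ORDER-STATISTIC MEMBERSHIP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quantized checkpoint can reveal a function of the r largest calibration values on each channel. For k i.i.d. records with continuous marginals, Anonymous (2026) shows that the resulting membership experiment is within O(1/k) of a Poisson model in total variation, for fixed r on one channel or on a fixed number of independent channels. We give a shorter proof. The member, nonmember and Poisson laws come from three densities, and all three lie below one dilation of the Poisson density. This envelope has mass 1 + O(1/k), and its excess mass bounds the error. The only analytic inequality used is 1 − u ≤ e^{−u}. We also prove the theorem's clause on multiplicative noise, under its von Mises tail condition and for releases that tend to infinity. A separate telescoping identity recovers the known error bound of order r/k.

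## 1 INTRODUCTION

Post-training quantization reads a calibration set and stores statistics of it in the checkpoint. Anonymous (2026), which we call *the source*, studies what these statistics reveal about individual records. Of its three organizing theorems, we take the Poisson limit (its Theorem 2) as the main one. It supplies the likelihood-ratio attack and the predicted ROC curves, and it is the only one of the three that needs a limit estimate.

That estimate compares the smallest points of a uniform sample with the first points of a Poisson process. Earlier proofs work with the ratio of the two densities: they expand its logarithm, average its logarithm, or maximize it (§5). The ratio can be avoided.

The maximum shows how. The smallest of k uniform points in (0, k) has density (1 − t/k)^{k−1}, and the first Poisson point has density e^{−t}. Both lie below e^{−(1−1/k)t}, a curve of area k/(k − 1). Each density fills all but 1/(k − 1) of that area, so their total variation distance is at most 1/(k − 1). The same argument handles r points, both hypotheses and independent channels.

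We make three contributions. (1) We prove the Poisson limit and its rate by this envelope (§3). (2) We give a full proof of the noise clause, making explicit its requirement that the release tend to infinity (§3). (3) We derive the sharper bound of Dümbgen et al. (2021) from a product identity, which the main theorem does not need (§4). App. A lists what each proof uses, and App. B contains the proofs. No result of the source is assumed.

## 2 The release is a function of tail positions

Records are i.i.d. vectors in ℝ^d with continuous marginal distribution functions F_j. Put S_j = 1 − F_j and

$$e_j(v)=kS_j(v),\qquad a_j(t)=F_j^{-1}(1-t/k)\quad(0<t<k),$$

where F_j^{−1} is the quantile function. We call e_j(v) the *tail position* of v. The map a_j converts tail positions back to values and acts entrywise on vectors. For t ≥ k we set a_j(t) = 0, although any convention would do.

**The experiment.** A candidate x has values x_j = a_j(s_j), with 0 < s_j < k. Under H₀ the calibration set consists of k random records. Under H₁ it consists of k − 1 random records and x. Let Z_j list the set's r largest values on channel j in decreasing order, and let E_j list its r smallest tail positions in increasing order. The release is

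$$T_j=\psi_j(Z_j;\xi_j).$$

Here ψ_j is measurable, and the optional seeds ξ_j are independent of one another and of everything else.

**The Poisson model.** Take independent unit-rate Poisson processes on (0, ∞), one per channel. Under H₁, insert the point s_j into the jth process. Let Π_j list its r smallest points, and put

$$T_j^*=\psi_j\big(a_j(\Pi_j);\xi_j\big).$$

We write TV(X, Y) = sup_A |Pr(X ∈ A) − Pr(Y ∈ A)|. For densities p and q this equals ∫(p − q)₊. Applying the same map to both variables, with or without an independent seed, cannot increase it.

## 3 One envelope gives the limit

**Theorem 1 (Poisson limit; Theorem 2 of the source).** *In the setting of §2, let k ≥ r + 2 and θ = 1 − (r + 1)/k. The following hold under each of H₀ and H₁.*

*(a) Whatever F_j and k are, the random records have independent uniform tail positions in (0, k) on channel j, and T_j = ψ_j(a_j(E_j); ξ_j) almost surely. The vector E_j consists of the r smallest of k such uniforms under H₀, and of the r smallest among k − 1 uniforms and s_j under H₁.*

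*(b) Uniformly in F_j, s_j and ψ_j,*

$$\mathrm{TV}(T_j,T_j^*)\le \mathrm{TV}(E_j,\Pi_j)\le\theta^{-r}-1,$$

*which is O(1/k) for fixed r.*

*(c1) If channels are independent within records, the joint release law is the product of the per-channel laws, and*

$$\mathrm{TV}\big((T_j)_j,(T_j^*)_j\big)\le \mathrm{TV}\big((E_j)_j,(\Pi_j)_j\big)\le\theta^{-rd}-1.$$

*(c2) Fix r and a channel, drop the channel index, and let k → ∞. Assume the von Mises condition: S is positive, it is differentiable for large z, and zS′(z)/S(z) → −1/γ with 0 < γ < ∞. Assume that T is real and tends to infinity in probability, as it does whenever it is at least the rth largest value. Fix 0 < η < 2 and a variable V in [−½, ½] independent of everything else. Then N = −γ^{−1} log(1 + ηV) lies in an interval of width*

$$w=\gamma^{-1}\log\frac{1+\eta/2}{1-\eta/2},$$

*and log e(T(1 + ηV)) − log e(T) − N → 0 in probability. If V has a density, then also*

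$$\mathrm{TV}\big(\log e(T(1+\eta V)),\ \log e(T^*)+N\big)\to0.$$

*These conclusions hold jointly over a fixed number of independent such channels with independent V_j.*

**A slower Poisson process covers all three laws.** The first r points of a unit-rate process have density q(t) = e^{−t_r} on the cone 0 < t₁ < ⋯ < t_r. The dilation q(θt) is, up to normalization, the corresponding density at rate θ. It lies above q, and also above the densities of the r smallest of k or of k − 1 uniforms. Dilation preserves the cone, so its mass is θ^{−r}. The excess θ^{−r} − 1 is the bound in (b).

**How the statement matches the source.** Part (c2) spells out the noise clause, whose details the source gives in its Proposition 4(i) and the accompanying proof. Two points need care.

First, the source describes the experiment as the same for all F_j and k, and explains this by the representation in (a). That representation is what we prove. The laws themselves vary with k: a member supplies the maximum with probability (1 − s_j/k)^{k−1}. The map from tail positions to the release may also vary with F_j and k, and (b) holds whether it does or not.

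Second, the source uses T → ∞ implicitly when it applies the tail condition at the released value. Some such condition is necessary, since the effect of perturbing a constant release is not determined by the tail of F. Maxima, top-m means and top-2 mixtures all satisfy it.

## 4 Can the constant be improved as simply?

The bound in (b) is about r(r + 1)/k, which is all the theorem asks for. A telescoping product gives linear dependence on r, together with a one-sided relative bound.

**Proposition 1 (Relative error).** *In the setting of §2, let k ≥ r + 2 and b ∈ {0, 1}. Under H_b, every Borel set A satisfies*

$$\sqrt{1-(r+b)/k}\;\Pr(E_j\in A)\le\Pr(\Pi_j\in A).$$

*Consequently TV(E_j, Π_j) ≤ 1 − √(1 − (r + b)/k). Both bounds also hold for T_j and T_j^\*.*

For b = 0 this is the general bound in Corollary 7 of Dümbgen et al. (2021), and our contribution is the short derivation. The relative form is useful at low false-positive rates. For one maximum with k = 512, a test of level α in the Poisson model has true level at most 1.001α, however small α is.

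## 5 Discussion, Related Work, and Limitations

**What the envelope removes.** The source proves pointwise convergence of the densities, applies Scheffé's lemma, and attributes the rate to an expansion of the logarithm. Completing that step requires control of a remainder that is unbounded as t_r approaches k. The envelope holds on the whole cone, so it needs no pointwise limit, expansion or truncation. It also lets us bound the combinatorial prefactor by 1, and its mass follows from scaling alone.

**Related work.** Total variation approximation of extreme order statistics is classical (Reiss, 1981; 1989). After taking successive differences, the nonmember case compares uniform spacings with independent exponentials. Runnenburg & Vervaat (1969) bound that distance through the Kullback–Leibler divergence; see the account in Dümbgen et al. (2021, §4.3). Diaconis & Freedman (1987) obtain order r/k for the equivalent problem on the simplex by bounding a density ratio.

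The closest work is Dümbgen et al. (2021). They reduce spacings to a comparison of beta and gamma laws and bound the maximal density ratio for real shape parameters. Proposition 1 follows this density-ratio strategy, including their point that it controls rare events, but needs no reduction or gamma functions. These earlier arguments yield more than the fixed-r rate, and the envelope is shorter because it aims only at that rate.

Envelopes are familiar from rejection sampling (von Neumann, 1951), though we know of no earlier proof of this limit by a dilated common envelope. The quantile transform in (a) and the change of variables in (c2) are standard, and the source uses both.

**Limitations.** The simplification lies in (b) and (c1). Our proofs of (a) and (c2) follow the source's route with the details supplied. As in the source, (c2) carries no rate and the product statement requires independent channels. We do not treat its separate results on tail dependence or on the d/k scale.

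## 6 Conclusion

For i.i.d. records with continuous marginals, the O(1/k) Poisson approximation on a channel follows from one pointwise bound and one rescaling. Inserting the candidate and computing the release apply the same map to both sides, so they add no error.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## A WHAT EACH PROOF USES

| Claim | Ingredients |
|---|---|
| Theorem 1(a) | quantile transform |
| Theorem 1(b), (c1) | 1 − u ≤ e^{−u}; scaling of a cone |
| Theorem 1(c2) | change of variables; L¹ approximation by continuous densities |
| Proposition 1 | a telescoping product; 1 + u ≤ e^u; convexity of 1/u |

## B PROOFS

**Proof of Theorem 1(a).** Drop the channel index. If U is uniform on (0, 1), then F^{−1}(U) has distribution F, and F(F^{−1}(U)) = U by continuity. So for a random record's value X, the pair (X, F(X)) has the law of (F^{−1}(U), U). Hence e(X) is uniform on (0, k), and X = a(e(X)) almost surely. Likewise e(x) = s. Since a is nonincreasing on (0, k), we have Z = a(E) almost surely. □

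**Proof of Theorem 1(b).** Work on the cone C = {0 < t₁ < ⋯ < t_r}. Poisson gaps are independent standard exponentials, so the first r Poisson points have density q(t) = e^{−t_r}.

For n ∈ {k − 1, k}, let p_n be the density of the r smallest of n uniforms in (0, k). We choose which uniforms sit at t₁, …, t_r and require the others to exceed t_r. Since n ≤ k and n − r ≥ θk,

$$p_n(t)=\frac{n(n-1)\cdots(n-r+1)}{k^r}\Big(1-\frac{t_r}{k}\Big)_+^{\,n-r}\le e^{-\theta t_r}=q(\theta t).\tag{1}$$

Also q(t) ≤ q(θt), and θC = C. Therefore

$$\int_C(p_n-q)_+\le\int_C\big(q(\theta t)-q(t)\big)\,dt=\theta^{-r}-1.\tag{2}$$

With n = k this bounds TV(E, Π) under H₀. Under H₁, take n = k − 1 and apply to both vectors the map that inserts s and keeps the r smallest entries. The results are E and Π, because a point outside the first r cannot enter them when s is added. Finally, apply ψ(a(·); ξ) to both sides and use (a). □

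**Proof of Theorem 1(c1).** Under either hypothesis the pairs (E_j, ξ_j) are independent across j, so the releases are independent. On C^d, both ∏_j p_n(t^{(j)}) and ∏_j q(t^{(j)}) lie below ∏_j q(θt^{(j)}), which has mass θ^{−rd}. Thus (2) holds with rd in place of r. Apply the maps from (b) on each channel. □

**Proof of Theorem 1(c2).** For each z we have S(z) > 0, so with probability tending to one at least r random records exceed z. Hence any release that is at least the rth largest value tends to infinity in probability.

Put W = log(1 + ηV). Then N = −W/γ, and the range of V gives the width w. Define

$$h_z(u)=-\gamma\big[\log S(z\exp u)-\log S(z)\big],$$

so that

$$\log e\big(T(1+\eta V)\big)=\log e(T)-h_T(W)/\gamma.\tag{3}$$

We have h_z(0) = 0. The von Mises condition gives h_z′ → 1 uniformly on compact sets as z → ∞, and hence h_z(u) → u uniformly on compact sets. Since W is bounded and T → ∞ in probability, (3) proves the convergence in probability.

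Now suppose V has a density, so that W has a density f. We claim that

$$\delta(z):=\mathrm{TV}(h_z(W),W)\to0\qquad(z\to\infty).$$

First let f be continuous and supported in the interior of a compact interval J. For large z, the map h_z is increasing and bi-Lipschitz on J. So h_z(W) has density (f/h_z′) ∘ h_z^{−1} on h_z(J), and zero elsewhere. These densities converge uniformly to f and are supported in a common bounded set, which proves the claim in this case.

For general f and any ε > 0, choose W̃ with a continuous, compactly supported density and TV(W, W̃) ≤ ε. Then δ(z) ≤ 2ε + TV(h_z(W̃), W̃), and the claim follows.

Conditioning on T in (3), and then replacing T by T\* using (b), gives

$$\mathrm{TV}\big(\log e(T(1+\eta V)),\ \log e(T^*)+N\big)\le\mathbb E\,\delta(T)+\theta^{-r}-1.$$

The right side tends to zero, because δ ≤ 1 and T → ∞ in probability. For the joint statement, convergence in probability holds coordinatewise, and the distance between product laws is at most the sum of the distances between their factors. □

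**Proof of Proposition 1.** Put m = r + b and u = t_r. We may assume u < k, since p_{k−b} vanishes otherwise. For both values of b, the density in (1) is

$$p_{k-b}(t)=\frac{k(k-1)\cdots(k-m+1)\,(k-u)^{k-m}}{k^k}
=\Big(1+\frac{m-u}{k-m}\Big)^{k-m}\prod_{i=k-m+1}^{k}\Big(1-\frac1i\Big)^{i-1}.$$

The second equality holds because (1 − 1/i)^{i−1} = i · (i − 1)^{i−1}/i^i, and the quotients telescope. Over the same range of i, we have ∏(1 − 1/i) = 1 − m/k.

Convexity gives log(i/(i − 1)) = ∫_{i−1}^{i} dv/v ≥ 1/(i − ½), that is, (1 − 1/i)^{i−1/2} ≤ e^{−1}. Therefore

$$\sqrt{1-m/k}\;p_{k-b}(t)=\Big(1+\frac{m-u}{k-m}\Big)^{k-m}\prod_{i=k-m+1}^{k}\Big(1-\frac1i\Big)^{i-1/2}\le e^{m-u}e^{-m}=q(t).$$

This inequality between measures is preserved when we insert s and when we compute the release. Finally, if probability measures satisfy cP ≤ Q with 0 < c ≤ 1, then P(A) − Q(A) ≤ (1 − c)P(A) ≤ 1 − c for every A. This gives the total variation bound. □
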